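# Race-Proof Exploration in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized exploration, players run a best arm identification subroutine separately, and the group acts on the first reports it receives. The first players to finish are not typical, so the confidence level of the subroutine does not apply to them. We ask how many samples a subroutine needs in order to be right *when it is first*. Let $H$ be the usual sum of inverse squared gaps, truncated at $\epsilon$. For $N$ players with an unknown activation distribution and a small failure probability $\delta$, the optimal sample complexity is

$$\Theta\Big(H\log\tfrac1\delta+\min\Big\{H\log N,\ \tfrac{\sqrt H}{\epsilon}\log\tfrac1\delta\Big\}\Big).$$

A union bound over the players is thus optimal up to a critical population, beyond which additional players cost nothing. The upper bound comes from an algorithm that is correct with high probability conditionally on each value of its stopping time. We then determine the complexity of eliminating arms by vote, which is governed by a rank-weighted sum of the gaps.

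## 1 Introduction

### 1.1 Motivations

Féraud, Alami and Laroche (2019) proposed running an A/B test on the devices of its users. Each device runs a best arm identification subroutine with failure probability $\eta$. Their algorithm, Decentralized Elimination, removes an arm once $M$ devices have voted against it. Their analysis bounds the failure probability by $\eta^M$, for any subroutine and any number of devices.

The voters, however, are not chosen in advance. They are the fastest members of a crowd, and an adaptive subroutine finishes early when its observations exaggerate a gap. There are two obvious remedies:

- Run the subroutine at level $\eta/N$. This requires a bound on the number $N$ of players, and its cost diverges with $N$.
- Use a fixed number of samples. This gives up all adaptation to the gaps.

What is the true cost of a subroutine whose earliest reports can be trusted?

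### 1.2 Principle

Write $L=\log(1/\delta)$ and consider a deadline $t\ll L/\epsilon^2$. If two arms are nearly tied for the lead, a run may meet the deadline by luck, and in a large crowd some run will. Such runs can be reliable only if they have probability $\exp(-\Omega(L^2/(\epsilon^2t)))$. A subroutine that usually meets the deadline on an easy instance must therefore collect evidence of order $L^2/(\epsilon^2t)$ against every possible tie. This suggests $t\gtrsim HL^2/(\epsilon^2t)$, that is, $t\gtrsim\sqrt H L/\epsilon$.

To reach this bound, we make sure that each way of giving a wrong answer is far less likely than some way of giving a right answer *at the same time*. The algorithm proposes a test, perturbs it at random, and runs it on fresh samples. The perturbations supply the competing right answers.

### 1.3 Related works

For a lone player, the sample complexity is of order $H\log(1/\delta)$ when $\delta$ is small (Mannor and Tsitsiklis, 2004; Even-Dar et al., 2006; Kaufmann et al., 2016). Much finer instance-wise results are now available (Aronow et al., 2026). All of these control the unconditional error. Collaborative algorithms such as those of Hillel et al. (2013) and Wang et al. (2024) pool the results of the players, at a communication cost that grows with their number.

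The closest works analyze races between *given* sequential tests. Dandach et al. (2010) and Kimura and Moehlis (2012) compute the accuracy of first-to-decide rules and threshold votes. Linn et al. (2024) show that the earliest of many drift-diffusion deciders follow their initial bias.

One positive fact is classical: the side on which a simple random walk leaves a symmetric interval is independent of the exit time (Samuels, 1975). This essentially gives our upper bound for two arms. A similar symmetry underlies the procedures of Bechhofer et al. (1968), which sample all arms equally. We know of no earlier lower bound for races beyond that for a lone player, and no optimal algorithm for $K$ arms.

Dependence between output and running time has also been studied in simulation (Glynn and Heidelberger, 1991; Fill, 1998). Ringel et al. (2024) use calibration data to control the accuracy of a classifier conditionally on its halting time.

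We borrow the idea of a noisy threshold from differential privacy and selective inference (Dwork et al., 2006; Tian and Taylor, 2018). Our lower bounds apply the usual change of measure and the hypercube of Assouad (1983) to conditioned laws.

### 1.4 Our contribution

Section 2 defines the problem. Section 3 gives a subroutine that is valid for any number of players (Theorem 1), a lower bound (Theorem 2), and the optimal complexity for each $N$ (Corollary 1). One consequence is that the failure bound of Decentralized Elimination does not hold for every subroutine. Section 4 gives a subroutine for which failure probabilities do multiply in a vote, with a matching lower bound (Theorems 3 and 4). Section 5 compares the rates, and Section 7 contains the proofs.

## 2 The exploration race problem

There are $K\ge2$ arms, with independent rewards in $[0,1]$ and means $\mu_k$ common to all players. Fix an optimal arm $k^*$, with mean $\mu^*$, and let $\epsilon\in(0,1]$. Put

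$$\Delta_k=\mu^*-\mu_k,\qquad \bar\Delta_k=\max(\Delta_k,\epsilon),\qquad \mathcal K_\epsilon=\{k:\Delta_k\le\epsilon\}.$$

Sort the values $\bar\Delta_k$, $k\ne k^*$, as $\bar\Delta_{(1)}\le\dots\le\bar\Delta_{(K-1)}$, and define

$$H=\sum_{i=1}^{K-1}\frac1{\bar\Delta_{(i)}^2},\qquad G=\sum_{i=1}^{K-1}\frac{i}{\bar\Delta_{(i)}^2}.$$

**Definition 1 (tasks).** A right *winner* is an arm of $\mathcal K_\epsilon$. A right *shortlist* is a subset of $\mathcal K_\epsilon$ that contains every optimal arm.

A *subroutine* is a randomized sequential algorithm that, on every instance, stops after an almost surely finite number $\tau\ge1$ of pulls. Its sample complexity is $\mathbb E\tau$.

**Definition 2 (race).** Each of $N$ players runs an independent copy of a subroutine. At each step, a player drawn from a distribution $P_x$ makes her next pull, unless she has finished. On finishing she sends a report, which may contain her whole history. The decision is a fixed function of the first $Q\le N$ reports, and $Q$ is called the *quorum*. The race is *$\delta$-correct* if a wrong decision has probability at most $\delta$ for every instance and every $P_x$.

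Requiring $P_x$ to have full support changes nothing, because the probability of a wrong decision within any finite horizon is continuous in $P_x$.

**Definition 3 (race-proof).** A subroutine is *$\eta$-race-proof* if, for every instance and every $t$,

$$\mathbb P(\text{wrong answer},\ \tau=t)\le\eta\,\mathbb P(\tau=t).$$

Condition on the activation sequence and on the stopping times of all copies. This fixes the order of the reports. The answers remain independent, and each is wrong with probability at most $\eta$. In particular, following the first report is $\eta$-correct for every $N$.

The constants $c,C_1,C_2$ and those hidden in $O(\cdot)$ are absolute.

## 3 Race-Proof Selection

We replace each reward $y$ by a Bernoulli variable of mean $y$, so all arms are Bernoulli. For $\eta\in(0,1)$, set

$$a=\Big\lceil\frac{64}{\epsilon}\log\frac{1000K^2}{\eta}\Big\rceil,\qquad \gamma=e^{-a\epsilon/64}\le\frac{\eta}{1000K^2}.$$

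The symbol $\xi$ always denotes a fresh exponential variable of mean $1/a$.

### 3.1 Pilot subroutine

$\mathrm{Pilot}(v)$ is an ordinary phased elimination. Let $u=v/32$. For $w=2^lu$, with $l=\lceil\log_2K\rceil,\dots,1,0$, it pulls each remaining arm $\lceil8w^{-2}\log(24K^2)\rceil$ times. It then discards the arms whose empirical mean in this phase is more than $w$ below the largest.

It returns the empirical leader $k$ of the last phase, together with a gap estimate $g_j$ for each $j\neq k$. We set $g_j=\max(w/2,u)$ if $j$ was discarded in phase $w$, and $g_j=u$ otherwise. Write $g_{(1)}\le\dots\le g_{(K-1)}$ for the sorted estimates.

### 3.2 Algorithm description

A *design* specifies a test, which either answers or abstains. A *move* maps designs to designs, and there is a list $\Psi$ of $2K$ moves.

**Algorithm 1 (Race-Proof Selection).** For $h=h_0,2h_0,4h_0,\dots$, run the following stage with fresh pulls and coins.

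1. Let $v=\max(\epsilon,h^{-1/2})$. Run $\mathrm{Pilot}(v)$ for at most $T_h/2$ pulls. If it does not finish, or its output fails the *size check*, go to step 4.
2. Build the initial design. Apply $s$ independent uniform moves, where $s\ge0$ is drawn with probability $\frac{11}{12}12^{-s}$.
3. Run the test of the resulting design.
4. Make idle pulls until the stage has used exactly $T_h$ pulls. If the test answered, stop and return its answer.

For the winner task, take $h_0=K-1$ and $T_h=2\lceil C_2a(\epsilon h+\sqrt h)\rceil$. The size check is $\sum_jg_j^{-2}\le2C_1h$. Put

$$R=v/64,\qquad r=R/4,\qquad J=4aR,\qquad b=\lceil\log_4K\rceil,$$

and let $n$ be the least multiple of $4^b$ with $n\ge a/r$.

**Designs.** A design has a candidate $k$. Every other arm $j$ occupies a *slot*, which carries a margin $m_j$ and a sample size $n_j$. There are two kinds of slots.

- *Pilot slots.* The initial design has the pilot's candidate, with $m_j=g_j/2$ and $n_j=\lceil J/m_j^2\rceil$.
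- *Rungs.* Rung $i\ge1$ has margin $iR$ and sample size $n\,4^{-\min(\lfloor\log_2i\rfloor,\,b)}$.

**Moves.** There are two moves for each arm $j$. Both do nothing if $j$ is the candidate.

- $\mathrm{swap}_j$ makes $j$ the candidate and gives its slot to the old candidate.
- $\mathrm{promote}_j$ makes $j$ the candidate and deletes its slot. Every arm on a rung climbs one rung, and the old candidate gets rung 1.

**Test.** Pull $k$ exactly $n$ times and each $j\neq k$ exactly $n_j$ times. Answer $k$ if

$$\hat\mu_k+\xi+\epsilon/16\ \ge\ Y:=\max_{j\ne k}(\hat\mu_j+m_j).$$

The rungs allow any number of promotions within a fixed sampling budget.

### 3.3 Analysis of the algorithm

**Theorem 1.** *Race-Proof Selection is $\eta$-race-proof for the winner task, and*

$$\mathbb E\tau=O\Big(\Big(H+\frac{\sqrt H}{\epsilon}\Big)\log\frac K\eta\Big).$$

The lower bound assumes only that the race is correct. It does not require Definition 3.

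**Theorem 2.** *Let $\epsilon\le1/24$ and $L=\frac1Q\log\frac1\delta\ge4$. Consider a $\delta$-correct race for the winner task, with $N$ players and quorum $Q$. On every Bernoulli instance with means in $[1/3,2/3]$,*

$$\mathbb E\tau\ge c\Big(HL+\min\Big\{H\log\frac NQ,\ \frac{\sqrt H}{\epsilon}L\Big\}\Big).$$

**Corollary 1.** *Let $Q=1$, $\epsilon\le1/24$ and $\delta\le\epsilon/(2K)$. On the instances of Theorem 2, the optimal sample complexity of a $\delta$-correct race is*

$$\Theta\Big(H\log\frac1\delta+\min\Big\{H\log N,\ \frac{\sqrt H}{\epsilon}\log\frac1\delta\Big\}\Big).$$

*One subroutine attains this bound on all instances simultaneously.*

So protection against an unlimited crowd costs only a constant factor exactly when $H=\Omega(\epsilon^{-2})$.

**Remark 1.** For $K=2$, Decentralized Elimination is a race with quorum $2M-1$. Take $\eta\le e^{-8}$ and $\delta=\eta^M$. If its failure probability were at most $\delta$ for every $N$, Theorem 2 would force $\mathbb E\tau=\Omega(1/\epsilon)$ on a fixed instance with a positive gap. But the sample complexity of Successive Elimination on that instance stays bounded as $\epsilon\to0$. Hence the failure bound in Theorem 1 of Féraud et al. (2019) is false for this subroutine, for small $\epsilon$ and some large $N$.

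## 4 Race-proof elimination by vote

Right winners cannot simply be combined by veto. When several arms are $\epsilon$-optimal, players who are all right may together veto every one of them. Right shortlists avoid this difficulty, since they all contain $k^*$.

To produce a shortlist, run Algorithm 1 with $h_0=K(K-1)/2$ and $T_h=2\lceil C_2a\sqrt h\rceil$. The size check is now $\sum_i i\,g_{(i)}^{-2}\le2C_1h$.

**Designs and moves.** A design has a candidate $k$, an assignment of the other arms to slots $1,\dots,K-1$, and a set $D$ of *soft* slots. Slot $i$ permanently carries the number $g_{(i)}$. It is *close* if $g_{(i)}\le\epsilon/8$, and *far* if it is neither close nor soft.

The initial design follows the output of the pilot and has $D=\emptyset$. The move $\mathrm{swap}_j$ is as before. The move $\mathrm{soften}_j$ adds the slot of $j$ to $D$ if $j$ occupies a far slot, and otherwise does nothing.

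**Test.** Let $q=|D|$, and let $\rho$ be the least element of $\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\rho\ge q/\sqrt h$. Put $J_i=4a(\epsilon+4i/\sqrt h)$.

For the arm $j$ in slot $i$, let $d=\mu_k-\mu_j$. One pull simulates a coin of mean $(1+d)/2$: return, with equal probabilities, a reward of $k$ or one minus a reward of $j$. Let $\hat p$ be the empirical mean of the tosses, and $\hat d=2\hat p-1$. Independently, each slot *drops* its arm, *keeps* it, or *aborts*.

- *Close slot.* Toss $\lceil a/\epsilon\rceil$ times. Drop if $\hat d\ge\epsilon/4$, keep if $|\hat d|<\epsilon/4$, and abort otherwise.
- *Far slot.* Toss $\lceil64J_i/g_{(i)}^2\rceil$ times. Drop if $\hat d\ge g_{(i)}/4$, and abort otherwise.
- *Soft slot.* Choose, with equal probabilities, the real coin or an artificial coin of mean $1/2+\epsilon/8$. Toss it $\lceil a/\min(\rho,1)\rceil$ times. Abort if $\hat p+\xi<1/2+\epsilon/4+\rho$. Otherwise drop if the coin was real, and keep if it was artificial.

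If no slot aborts, the test answers with probability

$$\Pi(D)=\exp\Big(4aq\rho-\sum_{i\in D}J_i\Big).$$

Its answer consists of $k$ and the kept arms. Note that $\Pi(D)\le1$, since $\rho\le\epsilon+2q/\sqrt h$ and $\sum_{i\in D}i\ge q^2/2$.

**Theorem 3.** *This subroutine is $\eta$-race-proof for the shortlist task, and*

$$\mathbb E\tau=O\Big(\frac{\sqrt G}{\epsilon}\log\frac K\eta\Big).$$

**Theorem 4.** *Let $\epsilon$, $L$ and the instance be as in Theorem 2. If a race for the shortlist task with quorum $Q$ is $\delta$-correct for every $N\ge Q$, then $\mathbb E\tau\ge c\sqrt G\,L/\epsilon$.*

**Corollary 2.** *Run the subroutine of Theorem 3 with $\eta=\delta^{1/M}/4$. Eliminate each arm that is missing from at least $M$ of the first $2M-1$ shortlists. This race is $\delta$-correct for every $N\ge 2M-1$, and*

$$\mathbb E\tau=O\Big(\frac{\sqrt G}{\epsilon}\Big(\log K+\frac1M\log\frac1\delta\Big)\Big).$$

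*The order is optimal in the setting of Theorem 4 when $\log(1/\delta)\ge M\max(8,\log K)$. If $4M-2$ players each have activation probability at least $p$, the expected number of steps until the decision is at most $2\,\mathbb E\tau/p$.*

## 5 Comparison with baselines

This comparison is analytical: we ran no experiments and did not tune the constants. Suppose that all $K-1$ suboptimal arms have gap $\Delta>\epsilon$. For small $\delta$ and quorum one, the order of $\mathbb E\tau/\log(1/\delta)$ is as follows.

| Subroutine | Valid for | Order |
|---|---|---|
| Successive Elimination | one player | $K/\Delta^2$ |
| Theorem 1, winner (optimal) | every $N$ | $K/\Delta^2+\sqrt K/(\epsilon\Delta)$ |
| Theorem 3, shortlist (optimal) | every $N$ | $K/(\epsilon\Delta)$ |
| Fixed sample size | every $N$ | $K/\epsilon^2$ |

For a lone player, both tasks have the cost in the first row. In a race, their costs differ by a factor of order $\min(\sqrt K,\Delta/\epsilon)$.

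## 6 Conclusion and future works

Trusting the first of arbitrarily many players adds $\sqrt H/\epsilon$ to the complexity of naming a winner. It raises the complexity of a shortlist to $\sqrt G/\epsilon$.

Our bounds match when the confidence term dominates $\log K$, and the exact role of $\log K$ at moderate confidence remains open. We also have no upper bound matching Theorem 2 for large quorums. Finally, we make no privacy claim: combining these subroutines with the privacy requirement of Féraud et al. (2019) is left for future work.

## 7 Proofs

### 7.1 Three lemmas

Let $\hat p$ be the mean of $n$ independent Bernoulli($p$) variables. A binomial median lies between $\lfloor np\rfloor$ and $\lceil np\rceil$ (Kaas and Buhrman, 1980). Hence each of the events $\{\hat p\le p+1/n\}$ and $\{\hat p\ge p-1/n\}$ has probability at least $1/2$. Define

$$\phi_n(p,y)=\mathbb P(\hat p+\xi\ge y)=\mathbb E\min\big(1,e^{a(\hat p-y)}\big).$$

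This function is nondecreasing in $p$ and nonincreasing in $y$. It also satisfies $\phi_n(p,y-s)\le e^{as}\phi_n(p,y)$ for $s\ge0$.

**Lemma 1.** *Let $n\ge a$.*

*(i) If $y\ge p$, then $\phi_n(p,y)\ge\frac12e^{-a(y-p+1/n)}$.*

*(ii) If $p\le p'\le y-a/n$, then $\phi_n(p,y)\le2e^{-a(p'-p)/2}\phi_n(p',y)$.*

*Proof.* For (i), restrict the expectation to $\{\hat p\ge p-1/n\}$.

For (ii), let $s=a/n\le1$ and $F(p)=\mathbb Ee^{a\hat p}=(1+p(e^s-1))^n$. Then $\phi_n(p,y)\le e^{-ay}F(p)$.

Tilting the Bernoulli($p'$) sample by $e^{a\hat p}$ adds $s$ to its log-odds, so the tilted mean is at most $p'+s/4$. Since $p'+s/4+1/n\le y$, the event $\{\hat p\le y\}$ has tilted probability at least $1/2$. Thus $\phi_n(p',y)\ge\frac12e^{-ay}F(p')$. Finally,

$$F(p)/F(p')\le\exp\big(-n(p'-p)(1-e^{-s})\big)\le e^{-a(p'-p)/2}.\qquad\square$$

**Lemma 2.** *Suppose $\epsilon\le v\le\bar\Delta_{(1)}$. With probability at least $11/12$, all of the following hold.*

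*(a) $\mathrm{Pilot}(v)$ makes at most $C_1(H+v^{-2})\log K$ pulls.*

*(b) $\sum_jg_j^{-2}\le C_1(H+v^{-2})$ and $\sum_ii\,g_{(i)}^{-2}\le C_1(G+v^{-2})$.*

*(c) $\mu_k-\mu_j\ge g_j-\epsilon/16$ for every $j\ne k$.*

*Proof.* At most $K^2$ empirical means are computed. By Hoeffding's inequality, with probability at least $11/12$ each is within $w/4$ of its expectation. On this event, $k^*$ is never discarded and $\Delta_k\le u/2$. An arm discarded in phase $w$ has $\Delta_j>w/2$, and an arm surviving that phase has $\Delta_j\le3w/2$. Therefore

$$\max\big(u,\ \tfrac16\min(\Delta_j,Ku)\big)\le g_j\le\max(\Delta_j,u).$$

As $u\ge\epsilon/32$, we get both $g_j^{-2}=O(\bar\Delta_j^{-2}+(Kv)^{-2})$ and $g_j^{-2}=O(v^{-2})$. Use the second bound for $k^*$ and the first for the other arms. This proves the first half of (b).

The increasing order of the $g_j$ minimizes the rank-weighted sum. Compare it with the order that puts $k^*$ first, if $k^*\ne k$, and the other arms by increasing gap. In that order the $i$-th gap has rank at most $i+1$. This proves the second half of (b).

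Summing over phases, arm $j\neq k$ is pulled $O((1+g_j^{-2})\log K)$ times, and arm $k$ is pulled $O(v^{-2}\log K)$ times. Since $H\ge K-1$, (a) follows.

For (c), if $v=\epsilon$ then $\Delta_j-\Delta_k\ge g_j-3u/2\ge g_j-\epsilon/16$. If $v>\epsilon$, every $j\ne k^*$ has $\Delta_j\ge v$. Then $k=k^*$ and $\Delta_j\ge g_j$. $\square$

We will also use that, for $y_1\ge y_2\ge\dots\ge0$,

$$\Big(\sum_iy_i\Big)^2\le2\sum_iy_i\sum_{j\le i}y_j\le2y_1\sum_ii\,y_i.\tag{1}$$

Let $B=H$ for the winner task and $B=G$ for the shortlist task. For a design $z$, let $A(z)$ be the probability that its test answers, and $W(z)$ the probability that it answers wrongly.

**Lemma 3.** *Let $C_2\ge3C_1$. Suppose that in every stage and on every instance:*

- *(Cost) every test reachable after a successful size check uses at most $T_h/2$ pulls;*
- *(Completeness) under Lemma 2(c), the initial design answers with probability at least $1-K\gamma$;*
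- *(Domination) every reachable design satisfies $W(z)\le40K\gamma\sum_{\psi\in\Psi}A(\psi z)$.*

*Then Algorithm 1 is $\eta$-race-proof and $\mathbb E\tau=O(T_B)$.*

*Proof.* Fix a stage. Let $\pi_0$ be the law of the initial design, whose total mass may be less than one. Let $\Gamma$ be the transition kernel of a uniform move. The tested design has law

$$\pi=\tfrac{11}{12}\sum_{s\ge0}12^{-s}\pi_0\Gamma^s,$$

so $\pi\Gamma\le12\pi$. Domination says that $W\le80K^2\gamma\,\Gamma A$. Hence

$$\pi W\le960K^2\gamma\,\pi A\le\eta\,\pi A.$$

Given that a stage answers, it is therefore wrong with probability at most $\eta$. The stages are independent and have deterministic lengths, so the algorithm is $\eta$-race-proof.

Now let $h\ge B$. Then $v\le\bar\Delta_{(1)}$ and $v^{-2}\le\min(h,\sqrt h/\epsilon)$. For the winner task, $H+v^{-2}\le2h$. For the shortlist task, (1) gives $H\le\sqrt{2G}/\epsilon$, so $H+v^{-2}\le3\sqrt h/\epsilon$. Also $\log K\le a\epsilon$. On the event of Lemma 2, the pilot thus finishes in time and passes the size check.

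No move is made with probability $11/12$, and $K\gamma\le1/12$. So the stage answers with probability at least $3/4$. Finally, $h_0\le B$, and up to rounding the stage lengths grow by factors in $[\sqrt2,2]$. Summing two geometric series gives $\mathbb E\tau=O(T_B)$. $\square$

### 7.2 Proof of Theorem 1

We check the conditions of Lemma 3. Note that $a/n\le r$ and $nR^2\ge J$. Every slot satisfies $m_j\ge R$ and $n_jm_j^2\ge J$.

**Cost.** The occupied rungs are always distinct, so they use at most

$$n\Big(\sum_{l<b}2^l4^{-l}+K4^{-b}\Big)\le3n$$

pulls. The pilot slots use at most $K+8C_1Jh$ pulls. Since $n\le256a/v+4K$ and $K\le2h$, the total is $O(K+a/v+avh)=O(a(\epsilon h+\sqrt h))$. This is at most $T_h/2$ for large $C_2$.

**Completeness.** Each of the events $\hat\mu_k<\mu_k-R/2$ and $\hat\mu_j>\mu_j+m_j/2$ has probability at most $e^{-J/2}\le\gamma$. If none occurs, then for every $j\neq k$,

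$$\hat\mu_k+\epsilon/16-\hat\mu_j\ge g_j-R/2-m_j/2\ge m_j,$$

and the test answers.

**Domination.** We may assume $\Delta_k>\epsilon$, since otherwise $W(z)=0$. Let $y_0=\mu^*+r$. We split $W(z)$ according to the value of $Y$.

*Part 1: $Y\ge y_0$.* By Lemma 1(ii), this part is

$$\mathbb E\big[\phi_n(\mu_k,Y-\epsilon/16);\,Y\ge y_0\big]\le2e^{a\epsilon/16-a\epsilon/2}\,\mathbb E\phi_n(\mu^*,Y)\le2\gamma A(\mathrm{swap}_{k^*}z).$$

The last step holds because the swap puts a worse arm in the slot of $k^*$, which makes $Y$ stochastically smaller.

*Part 2: $Y<y_0$.* Let $\beta$ be the probability that $\hat\mu_j+m_j<y_0$ for all $j\notin\{k,k^*\}$. Since $m_{k^*}-r\ge3m_{k^*}/4$, Hoeffding's inequality for $k^*$ gives

$$\mathbb P(Y<y_0)\le\beta e^{-J}.$$

Now apply $\mathrm{promote}_{k^*}$, and call the new maximum $Y'$. Among the arms $j\notin\{k,k^*\}$, each margin grows by at most $R$. A sample size changes only when an arm reaches one of the rungs $2,4,\dots,2^b$, and it is then divided by four.

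If a sample mean is below a threshold, so is the mean of one of its four quarters. Each such division therefore retains at least a quarter of the probability of being below the threshold. The old candidate satisfies $\hat\mu_k\le y_0$ with probability at least $1/2$. By independence,

$$\mathbb P(Y'\le y_0+R)\ge\tfrac12\,4^{-b}\beta\ge\frac{\beta}{8K}.$$

Lemma 1(i) now gives

$$A(\mathrm{promote}_{k^*}z)\ge\frac{\beta}{16K}e^{-a(R+2r)}=\frac{\beta}{16K}e^{-3aR/2}.$$

As $J=4aR$ and $e^{-aR}\le\gamma$, Part 2 is at most $16K\gamma A(\mathrm{promote}_{k^*}z)$.

Lemma 3 applies, and $a=O(\epsilon^{-1}\log(K/\eta))$ gives the stated bound. $\square$

### 7.3 Proof of Theorem 3

We again check the conditions of Lemma 3. With $n$ tosses, a one-sided deviation of $\hat d$ by $s$ has probability at most $e^{-ns^2/2}$. In a close slot, a deviation of $3\epsilon/16$ thus has probability at most $\gamma$. In a far slot, a deviation of $g_{(i)}/4$ has probability at most $e^{-2J_i}$. Note also that $e^{-J_i}\le\gamma$.

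**Cost.** Since $g_j\ge\epsilon/32$, the size check and (1) give $\sum_jg_j^{-2}=O(\sqrt h/\epsilon)$. Also $K\le2\sqrt h$. The close and far slots together use

$$O\Big(K+a\epsilon\sum_ig_{(i)}^{-2}+\frac a{\sqrt h}\sum_ii\,g_{(i)}^{-2}\Big)=O(a\sqrt h)$$

pulls. The soft slots use at most $q(a/\rho+a+1)\le a\sqrt h+2aK=O(a\sqrt h)$ pulls.

**Completeness.** Initially $\Pi(D)=1$. By Lemma 2(c), a far slot has $d\ge g_{(i)}/2$, and a close slot has $d\ge-\epsilon/16$. Each slot therefore aborts with probability at most $\gamma$.

**Domination.** For a given slot, write $\mathrm{drop}(d)$ and $\mathrm{keep}(d)$ for the probabilities of these outcomes, and let $\alpha(d)$ be their sum. For all three kinds of slot, $\alpha$ is nondecreasing. We claim that close and soft slots satisfy

$$\begin{aligned}\mathrm{drop}(d)&\le4\gamma\,\alpha(d)&&\text{if }d\le0,\\ \max\{\mathrm{keep}(d),\,\alpha(-d)\}&\le4\gamma\,\alpha(d)&&\text{if }d\ge\epsilon/2.\end{aligned}\tag{2}$$

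For a close slot, the deviation bound gives the second line, and the first line at $d=0$. The first line extends to $d<0$ because $\mathrm{drop}(d)/\alpha(d)$ is nondecreasing, by the monotone likelihood ratio of the binomial family.

For a soft slot, $\mathrm{keep}(d)$ equals a constant $\kappa$. Two applications of Lemma 1(ii), each with $p'-p=\epsilon/8$, give

$$\mathrm{drop}(0)\le2\gamma\kappa,\qquad\kappa\le2\gamma\,\mathrm{drop}(\epsilon/2).$$

Together with monotonicity and $\alpha(0)\le2\kappa$, these imply (2).

Lemma 1(i) also gives $\kappa\ge\frac1{4e}e^{-9a\rho/8}\ge e^{-2a\rho}$. So for a soft slot, whatever $d$,

$$e^{2a\rho}\le e^{4a\rho}\alpha(d)\le e^{4a\rho}.\tag{3}$$

Let $d_i$ be the value of $d$ in slot $i$. Then

$$A(z)=\prod_{i\notin D}\alpha_i(d_i)\ \prod_{i\in D}\Big(e^{-J_i}e^{4a\rho}\alpha_i(d_i)\Big).$$

When $D$ grows, $\rho$ either stays the same or at least doubles. By (3), the factors of the slots already in $D$ do not decrease. Three cases remain.

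*Case 1: some optimal arm $j$ occupies a far slot $i$.* Then $d_i\le0$, so its factor is at most $e^{-2J_i}$. After softening, its factor is at least $e^{-J_i}$. Hence $W(z)\le A(z)\le\gamma A(\mathrm{soften}_jz)$.

*Case 2: no optimal arm occupies a far slot, and $\Delta_k>\epsilon/2$.* Swapping $k$ and $k^*$ increases every $d_i$. In the slot of $k^*$, it changes $-\Delta_k$ into $\Delta_k$. By (2), $W(z)\le A(z)\le4\gamma A(\mathrm{swap}_{k^*}z)$.

*Case 3: no optimal arm occupies a far slot, and $\Delta_k\le\epsilon/2$.* A wrong answer must drop an optimal arm, for which $d\le0$, or keep an arm outside $\mathcal K_\epsilon$, for which $d>\epsilon/2$. Far slots never keep. Independence and (2) give $W(z)\le4K\gamma A(z)$, and $z=\mathrm{swap}_kz$. $\square$

### 7.4 Proof of Theorems 2 and 4

We may assume $\mathbb E_\mu\tau<\infty$. We use three standard facts (see Kaufmann et al., 2016).

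- The divergence between the laws of a history under instances $\mu$ and $\lambda$ is $\sum_j\mathbb E_\mu[\text{pulls of }j]\,\mathrm{kl}(\mu_j,\lambda_j)$.
- For $p'\in[1/4,3/4]$, we have $\mathrm{kl}(p,p')\le\frac{16}3(p-p')^2$.
- For any event $E$,

$$\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2.\tag{4}$$

Define $s_j=\bar\Delta_j^2\,\mathbb E_\mu[\text{pulls of }j]$ for one complete run. Then $\mathbb E_\mu\tau=\sum_js_j\bar\Delta_j^{-2}$.

**Part 1: exactly $Q$ active players.** Let $P_x$ be uniform on $Q$ players. Raise the mean of arm $j$ to $\mu^*+2\epsilon$, a change of at most $3\bar\Delta_j$. The divergence between the two laws of the decision is at most $48Qs_j$.

In the new instance, the only right answer is $j$, or $\{j\}$ for a shortlist. If this answer has probability at most $1/2$ under $\mu$, then (4) gives

$$48Qs_j\ge QL/2-\log2\ge QL/4.$$

At most one arm is an exception, and its answer must be right under $\mu$. It therefore has $\bar\Delta_j=\epsilon=\bar\Delta_{k^*}$. Summing over the other arms gives

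$$\mathbb E_\mu\tau\ge HL/192.\tag{5}$$

This proves Theorem 2 if $H\ge\epsilon^{-2}$. If $H<\epsilon^{-2}$, then $\mathcal K_\epsilon=\{k^*\}$, and only $k^*$ can be an exception. For the shortlist task, only $k^*$ can be an exception in any case. From now on we may thus assume

$$s_j\ge L/192\qquad\text{for all }j\ne k^*.\tag{6}$$

**Part 2: early reports remain possible near ties.** Drive each active player by an independent Poisson clock of rate one. This realizes the uniform activation distribution on those players.

Let $t=\sqrt BL/(128\epsilon)$. If $\mathbb E_\mu\tau>t/2$, we are done, using (5). Otherwise, the event $\mathcal E$ that a given player finishes by time $t$ has probability at least $1/2$ under $\mu$.

Let $P_\lambda$ be the law under $\lambda$ of her timed history, up to time $t$ or her finishing time if earlier. Put

$$I(\lambda)=-\log P_\lambda(\mathcal E),\qquad\bar P_\lambda=P_\lambda(\,\cdot\mid\mathcal E).$$

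Take a set $D$ of $q\ge1$ arms other than $k^*$. Consider the following cube of instances $\lambda$, which agree with $\mu$ outside $D$.

- For the winner task, $q=1$ and $\lambda_j\in\{\mu^*-2\epsilon,\ \mu^*+2\epsilon\}$ for $j\in D$.
- For the shortlist task, $q$ is arbitrary and $\lambda_j\in\{\mu^*-2\epsilon,\ \mu^*\}$ for $j\in D$.

Write $\lambda^j$ for the neighbour of $\lambda$ in direction $j$. Neighbours have no right answer in common. Applying (4) to $\mathcal E$, and then (6), shows that every vertex satisfies

$$I(\lambda)\le96\sum_{j\in D}s_j+2\le192\sum_{j\in D}s_j.\tag{7}$$

**Part 3: early reports are informative.** In Parts 3 and 4, assume that $Qe^{I(\lambda)}\le N$ at every vertex.

Fix a vertex $\lambda$, let $f=P_\lambda(\mathcal E)$, and activate $N'=\lfloor Q/f\rfloor$ players. Exactly $Q$ of them finish by time $t$ with probability

$$\binom{N'}Qf^Q(1-f)^{N'-Q}\ge\Big(\frac{N'f}{Q}\Big)^Q(1-f)^{Q(1-f)/f}\ge(2e)^{-Q}.$$

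Given this event, their histories are independent with law $\bar P_\lambda$, and they determine the decision. Under $\bar P_\lambda^{\otimes Q}$, the decision is therefore wrong with probability at most $(2e)^Q\delta\le\sqrt\delta\le e^{-2}$.

This holds at both $\lambda$ and $\lambda^j$, with the same decision function. By (4),

$$Q\,\mathrm{KL}(\bar P_\lambda\|\bar P_{\lambda^j})\ge(1-e^{-2})\frac{QL}2-\log2\ge\frac{QL}4.$$

Let $\ell_j^\lambda=\log(dP_\lambda/dP_{\lambda^j})$. Then

$$\mathrm{KL}(\bar P_\lambda\|\bar P_{\lambda^j})=\bar{\mathbb E}_\lambda\ell_j^\lambda+I(\lambda)-I(\lambda^j).$$

Sum over $j\in D$ and average over the cube. The $I$ terms cancel. So at some vertex $\lambda$, the variable $Z=\sum_{j\in D}\ell_j^\lambda$ satisfies

$$\bar{\mathbb E}_\lambda Z\ge qL/4.\tag{8}$$

**Part 4: informative early reports are rare.** Let $\theta=q/(32\epsilon\sqrt B)$. Since $B\ge q^2/2$, we have $16\epsilon\theta\le1$. Suppose first that $\theta\ge1$.

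Under $P_\lambda$, each pull changes $Z$ by at most $16\epsilon$ in absolute value, with conditional mean at most $86\epsilon^2$. Use $e^y\le1+y+y^2$ for $|y|\le1$. Each ring of the clock then multiplies the expectation of $e^{\theta Z}$ by at most $1+512\theta^2\epsilon^2$. Averaging over the Poisson number of rings gives

$$\mathbb E_\lambda e^{\theta Z}\le\exp(512\theta^2\epsilon^2t)=e^{\theta qL/8}.$$

By (8) and Jensen's inequality,

$$\theta qL/4\le\log\bar{\mathbb E}_\lambda e^{\theta Z}\le I(\lambda)+\theta qL/8.$$

Combining this with (7), we obtain

$$\frac1q\sum_{j\in D}s_j\ \ge\ \frac{\theta L}{1536}\ =\ \frac{c'qL}{\epsilon\sqrt B},\qquad c'=\frac1{49152}.\tag{9}$$

If $\theta<1$, then (9) follows directly from (6).

**Part 5: summing over the arms.** For the winner task, take $D=\{j\}$. Either (9) holds, or some vertex has $I(\lambda)>\log(N/Q)$ and (7) applies. In both cases,

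$$s_j\ge c'\min\Big\{\log\frac NQ,\ \frac{L}{\epsilon\sqrt H}\Big\}.$$

Multiply by $\bar\Delta_j^{-2}$ and sum over $j\ne k^*$. Together with (5), this proves Theorem 2.

For the shortlist task, $N$ is arbitrary, so (9) holds for every $D$. Sort the $s_j$, $j\neq k^*$, as $s_{(1)}\le\dots\le s_{(K-1)}$. Taking for $D$ the first $q$ of these arms gives $s_{(q)}\ge c'qL/(\epsilon\sqrt G)$. By the rearrangement inequality,

$$\mathbb E_\mu\tau\ge\sum_qs_{(q)}\bar\Delta_{(q)}^{-2}\ge c'\sqrt G\,L/\epsilon.\qquad\square$$

### 7.5 Proof of Corollary 1

The lower bound is Theorem 2.

For the upper bound, use the $(\epsilon,\delta')$-PAC version of Successive Elimination (Even-Dar et al., 2006), with $\delta'=\delta^2/(2N)$. With probability at least $1-\delta'$, it returns a right winner within $O(H\log\frac K{\epsilon\delta'})$ pulls. It never uses more than $O(K\epsilon^{-2}\log\frac K{\epsilon\delta'})$ pulls. Since $\delta'\le\epsilon^2$ and $K/\epsilon\le1/\delta$, its expected cost is $O(H\log(N/\delta))$.

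Each player alternates pulls between this algorithm and that of Theorem 1 with $\eta=\delta/2$, and reports the first answer. Her expected cost is at most twice the smaller of the two expected costs.

The probability that any of the $N$ elimination runs is wrong is at most $\delta/2$. Now condition on those runs, on the activation sequence, and on the stopping times of the race-proof runs. This determines which run reports first. If it is a race-proof run, it is wrong with probability at most $\delta/2$. $\square$

### 7.6 Proof of Corollary 2

Suppose that at least $M$ of the $2M-1$ shortlists are right. Then every arm outside $\mathcal K_\epsilon$ is eliminated, and no optimal arm is. By the observation after Definition 3, the contrary event has probability at most

$$\binom{2M-1}M\eta^M\le(4\eta)^M=\delta.$$

Theorems 3 and 4 give the sample complexity and its optimality.

Each of the $4M-2$ frequent players would report after at most $\mathbb E\tau/p$ steps in expectation. At least $2M$ of them report no earlier than the decision. The decision time is therefore at most the sum of their reporting times divided by $2M$, and its expectation is at most $2\,\mathbb E\tau/p$. $\square$
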